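\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\rk}{{\succsim}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\topsum}{\mathbin{\models}}

\title{How Many Sums Does Consistency Need\\ in Social Ranking?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A social ranking solution is consistent if a judgment shared by two disjoint rankings of coalitions survives every way of merging them. Suzuki, Aleandri and Moretti weakened this axiom to three particular sums. We ask how many sums are needed to recover the whole axiom for $n\geq4$ individuals. For unrestricted solutions we find the exact number, which is half a Delannoy number, rounded up, and is doubly exponential in $n$. For neutral solutions, and sums that depend only on the numbers of equivalence classes, the number lies between $2^{n-2}$ and $2^{n-1}+1$. In this second setting there is a sharp threshold. Three sums guarantee consistency on all rankings of at most $\frac34 2^n-O(2^{n/2})$ coalitions, whereas more than $2^{n-3}$ are needed for rankings of $\frac34 2^n$ coalitions. Some restriction on the sums is necessary for these lower bounds: for neutral solutions and $n\geq6$, one sum that may read the names of the individuals is enough.
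\end{abstract}

\section{Introduction}

Suppose that a committee evaluates researchers through the performance of their teams, and that two panels have ranked two disjoint lists of teams. If each panel's ranking favors $x$ over $y$, the committee may wish to favor $x$ whichever way the lists are merged. This is the \emph{consistency} axiom (CON) of Suzuki and Horita \cite{SH} for \emph{social ranking solutions} (SRSs), which turn rankings of coalitions into comparisons of individuals.

The number of possible merges makes CON a strong requirement. Suzuki, Aleandri and Moretti \cite{SAM} therefore fix a method of merging and ask for consistency with that method alone. One list can be placed above the other, or the lists can be aligned at the top or at the bottom. The resulting axioms, CCON, TCON and BCON, all follow from CON, and the first two are used in \cite{SAM} to characterize three solutions. It is natural to hope for a converse, in which these three methods, or a few more, together imply CON.

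We show how far such a converse can go. Call a method of merging a \emph{sum operator}. Call it \emph{positional} if, like the three above, it looks only at the number of equivalence classes in each list. Let there be $n\geq4$ individuals, and put $N=2^{n-2}$.

Without further axioms, nothing can be saved. Up to exchanging the two lists, each instance of CON is independent of all the others, and this gives the exact number of operators needed (Theorem~\ref{thm:all}). For four individuals it is $54{,}273$.

Neutrality changes the answer. For neutral SRSs, three positional operators imply consistency for all merged rankings of at most $3N-2\lceil\sqrt{3N}\rceil$ coalitions. At $3N$ coalitions more than $N/2$ are needed, even for transitive SRSs that satisfy the three basic axioms common to the characterizations in \cite{SAM} (Theorem~\ref{thm:threshold}). With ten individuals, for example, three positional operators are enough up to $712$ coalitions, and at least $129$ are needed at $768$. For all of CON, the number of positional operators needed lies between $N$ and $2N+1$ (Theorem~\ref{thm:neutral}). In contrast, for $n\geq6$ a single unrestricted operator is enough for neutral SRSs (Theorem~\ref{thm:one}).

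Section~\ref{sec:model} recalls the model, and Section~\ref{sec:con} defines the quantity to be bounded. Section~\ref{sec:lemmas} contains three constructions, from which the theorems are derived in Section~\ref{sec:main}. There we also repair an independence example of \cite{SAM}. Section~\ref{sec:end} concludes.

\subsection*{Related literature}

The social ranking problem goes back to Moretti and \"Ozt\"urk \cite{MO}, and lex-cel is due to Bernardi, Lucchetti and Moretti \cite{BLM}. Consistency, familiar in voting from Young \cite{Young}, was used in \cite{SH} to characterize lex-cel and its dual. The closest work to ours is \cite[Proposition~1]{SAM}, which shows that none of CCON, TCON and BCON implies another. Later papers characterize a Borda solution through an aligned form of consistency \cite{SMR} and extend CON to profiles of rankings \cite{Suzuki}. We know of no earlier bound on the number of sums needed to imply CON.

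Some of our tools have precedents. Disregarding the coalitions that contain both or neither of two individuals is part of coalitional anonymity in \cite{BLM}. In \cite{SMR}, where coalitions may be repeated, classes are filled with copies of the grand coalition before aligned consistency is applied. Lemma~\ref{lem:pad} uses the same device with a limited supply of fillers. One step of Theorem~\ref{thm:threshold} is a standard alteration argument \cite{AS}.

\section{Social ranking solutions}\label{sec:model}

We use the model of \cite{SH,SAM}. Throughout, $X$ is a set of $n\geq4$ individuals, $N=2^{n-2}$, and $[l]=\{1,\dots,l\}$. The set $\X$ of nonempty subsets of $X$, called \emph{coalitions}, has $4N-1$ elements.

A \emph{ranking} is a weak order $\rk$ on a set $\D(\rk)\subseteq\X$. We list its equivalence classes as $\Sigma_1\succ\dots\succ\Sigma_l$. Its \emph{length} is $l$ and its \emph{size} is $|\D(\rk)|$. It is \emph{linear} if every class is a singleton.

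An SRS $R$ assigns to each ranking a reflexive and complete relation $R_\rk$ on $X$. It is \emph{transitive} if all these relations are. For distinct $x,y$, the \emph{verdict} $v_{xy}(\rk)$ is $1$, $0$ or $-1$ according as $x$ is strictly above, tied with, or strictly below $y$ in $R_\rk$. We write $v$ when the pair is clear.

\begin{definition}
A permutation $\pi$ of $\X$ is \emph{$\{x,y\}$-invariant} if $\pi(S)\cap\{x,y\}=S\cap\{x,y\}$ for all $S$. An SRS satisfies
\begin{itemize}
\item \emph{neutrality} (NT) if $v_{\sigma(x)\sigma(y)}(\sigma\rk)=v_{xy}(\rk)$ for every permutation $\sigma$ of $X$;
\item \emph{weak coalitional anonymity} (WCA) if $v_{xy}(\pi\rk)=v_{xy}(\rk)$ for every $\{x,y\}$-invariant $\pi$;
\item the \emph{weak union very important person property} (WUVIP) if $v_{xy}=1$ on every ranking $\Sigma_1\succ\Sigma_2$ with $x\in\bigcup\Sigma_1$ and $y\notin\bigcup\Sigma_1$.
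\end{itemize}
\end{definition}

Let $x_k$ count the coalitions of $\Sigma_k$ that contain $x$. \emph{Lex-cel} $R^L$ compares individuals lexicographically by $(x_1,\dots,x_l)$. The solution $R^{SUM,L}$ of \cite{SAM} does the same with $(\sum_kx_k,x_1,\dots,x_l)$. Both are transitive and satisfy NT and WCA, and $R^L$ satisfies WUVIP.

Fix an ordered pair $(x,y)$. An \emph{$x$-coalition} contains $x$ but not $y$, and a \emph{$y$-coalition} contains $y$ but not $x$. There are $N$ of each, and we call them \emph{active}. The other $2N-1$ coalitions are \emph{idle}. The \emph{core} of a ranking is its restriction to its active coalitions. Under NT, a ranking fixed by the transposition of $x$ and $y$ has verdict $0$. This applies in particular to every ranking of idle coalitions.

\section{Consistency}\label{sec:con}

A \emph{sum} of rankings $\rk_1,\rk_2$ with disjoint domains is a ranking $\rk$ of $\D(\rk_1)\cup\D(\rk_2)$ that extends both. We call $(\rk_1,\rk_2,\rk)$ an \emph{instance}. Its \emph{size} is the size of $\rk$, and its \emph{swap} is $(\rk_2,\rk_1,\rk)$. Summands are taken to be nonempty.\footnote{A pair with an empty summand has only one sum, so every operator selects it. All solutions constructed below are consistent on such pairs.}

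\begin{definition}
An SRS \emph{respects} an instance if, for every pair $(x,y)$,
\[
v(\rk_1)\,v(\rk_2)=-1\qquad\text{or}\qquad v(\rk)=\sgn\bigl(v(\rk_1)+v(\rk_2)\bigr).
\]
Otherwise it \emph{violates} the instance. It satisfies CON if it respects all instances.
\end{definition}

This restates conditions (1)--(4) in the definition of consistency in \cite{SAM}. Both $R^L$ and $R^{SUM,L}$ satisfy CON. Indeed, the vector $(x_k-y_k)_k$ of a sum is obtained by inserting zeros into the vectors of the summands and adding the results.

Read the classes of a sum from the top. Write $1$, $2$ or $*$ according as the class meets only $\D(\rk_1)$, only $\D(\rk_2)$, or both. This word is the \emph{pattern} of the instance. Its \emph{shape} is the pair $(l,m)$ of lengths of the summands. The patterns of shape $(l,m)$ are the Delannoy paths to $(l,m)$, and their number is \cite{BS}
\begin{equation}\label{eq:del}
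\Delta(l,m)=\sum_{j\geq0}2^j\binom lj\binom mj .
\end{equation}
This number is odd, and $\Delta(l,1)=2l+1$. We put $\Delta_d=\Delta(\lfloor d/2\rfloor,\lceil d/2\rceil)$. It is known that $\Delta_d=\Theta\bigl((1+\sqrt2)^d/\sqrt d\bigr)$; see \cite{BS}.

\begin{definition}
A \emph{sum operator} selects one sum for each ordered pair of disjoint rankings. It is \emph{positional} if the selected pattern depends only on the shape. It is \emph{anonymous} if the pattern depends only on the two sequences of class sizes.
\end{definition}

Positional operators are anonymous. The three operators of \cite{SAM} are positional. \emph{Concatenation} puts all of $\rk_1$ above $\rk_2$. The \emph{top-aligned sum} $\rk_1\topsum\rk_2$ unites the $k$th classes of the summands for each $k$. The \emph{bottom-aligned sum} does so counting from the bottom. The axioms CCON, TCON and BCON ask the SRS to respect the instances selected by these operators, respectively.

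\begin{definition}
A family $\F$ of operators \emph{covers} an instance if some member selects it or its swap. An SRS is \emph{$\F$-consistent} if it respects all covered instances, of any size. The family \emph{certifies CON up to size $d$} for a class of SRSs if every $\F$-consistent SRS in the class respects all instances of size at most $d$. For $d=4N-1$ we say that $\F$ \emph{certifies CON}.
\end{definition}

\begin{remark}\label{rem:count}
A family of $k$ positional operators covers at most $2k$ patterns of shape $(l,m)$. If $l\neq m$, any $2k$ patterns can be covered, since each operator makes one choice for $(l,m)$ and another for $(m,l)$. If $l=m$, swapping pairs off all patterns except $*\cdots*$, so $(\Delta(l,l)+1)/2$ operators can cover them all. Choices for different sets $\{l,m\}$ are independent.
\end{remark}

\section{Complementary lemmas}\label{sec:lemmas}

The first lemma builds non-neutral solutions with very few violations.

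\begin{lemma}\label{lem:weight}
Fix $(x,y)$ and $w:\X\to\mathbb R$, and let the weight $w(\rk)$ be the total weight of $\D(\rk)$. Let $E$ be a set of rankings of equal size and weight zero. Assume that every coalition outside the domain of a member of $E$ has positive weight. Define an SRS that puts $x$ and $y$ above everyone else, ranks the others in a fixed order, and has
\[
v_{xy}(\rk)=-1\quad(\rk\in E),\qquad v_{xy}(\rk)=\sgn w(\rk)\quad(\rk\notin E).
\]
This SRS is transitive. It violates exactly the instances whose sum is in $E$ and whose summands have weight zero.
\end{lemma}

\begin{proof}
Transitivity is clear, and the verdicts on all other pairs are constant. Weights are additive, so an instance with no member in $E$ is respected. If a summand is in $E$, the other has positive weight, so their verdicts are opposite. If the sum is in $E$, the summands are smaller and hence not in $E$. Their weights add up to zero. Thus their verdicts are either opposite or both $0$, and only the latter case is a violation.
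\end{proof}

The second lemma is the source of our upper bounds for neutral solutions.

\begin{lemma}\label{lem:pad}
Let $R$ satisfy NT and TCON. Assume that, for every pair $(x,y)$, each ranking of size at most $d$ has the same verdict as its core. Then $R$ respects all instances of size at most $d$.
\end{lemma}

\begin{proof}
Fix $(x,y)$ and an instance $(\rk_1,\rk_2,\rk)$ of size at most $d$. If a summand has an empty core, its verdict is $0$ and the other summand has the same core as $\rk$, so the required condition holds. Otherwise, passing to cores, we may assume that all coalitions of $\rk:\Sigma_1\succ\dots\succ\Sigma_L$ are active. In particular $L\leq2N$. If $L=1$, TCON applies directly, so let $L\geq2$.

Choose distinct idle coalitions $Z_1,\dots,Z_{L-1}$. Give $Z_k$ to side $1$ if $\Sigma_k$ meets $\D(\rk_2)$, and to side $2$ otherwise. Let the $k$th class of $\rk_i'$ consist of $\Sigma_k\cap\D(\rk_i)$, together with $Z_k$ if it was given to side $i$. These sets are nonempty for $k<L$, and the last one is dropped if it is empty.

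The core of $\rk_i'$ is $\rk_i$. Whenever side $i$ receives $Z_k$, the class $\Sigma_k$ contains a coalition of the other side. Hence $\rk_i'$ has size at most $d$, and $v(\rk_i')=v(\rk_i)$. Moreover,
\[
\rk_1'\topsum\rk_2'\;=\;\rk\topsum\bigl(\{Z_1\}\succ\dots\succ\{Z_{L-1}\}\bigr).
\]
By NT and TCON, the right-hand side has verdict $v(\rk)$. Applying TCON to the left-hand side gives the required condition.
\end{proof}

For the lower bounds we need rankings on which two individuals can be exchanged without disturbing anyone else.

\begin{definition}
A \emph{short core} is a linear ranking of one $x$-coalition followed by all $N$ $y$-coalitions. A \emph{long core} is a short core followed by the other $N-1$ $x$-coalitions in a linear order. A ranking is \emph{critical} for $(x,y)$ if it contains all idle coalitions and is of one of three kinds:
\begin{enumerate}
\item[(A)] it arises from a short core by adding all idle coalitions to one of the classes;
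\item[(B)] it arises from a long core in the same way;
\item[(C)] it is linear, its core is short, and its first $N/2+2$ coalitions are active.
\end{enumerate}
\end{definition}

Rankings of kinds (A) and (C) have size $3N$, and those of kind (B) have size $4N-1$. Let $\rk^*$ be critical for $(x^*,y^*)$. An \emph{$(x,y)$-copy} of $\rk^*$ is obtained by applying a permutation of $X$ that sends $(x^*,y^*)$ to $(x,y)$, and then an $\{x,y\}$-invariant permutation of $\X$. It is critical for $(x,y)$, and of the same kind.

\begin{lemma}\label{lem:switch}
For every critical ranking $\rk^*$ there is a transitive SRS satisfying NT and WCA with the following property. It violates an instance if and only if, for some $(x,y)$, the sum is an $(x,y)$-copy of $\rk^*$ and one summand consists only of coalitions idle for $(x,y)$. For kinds (A) and (C), this SRS also satisfies WUVIP.
\end{lemma}

\begin{proof}
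Let $R^0=R^L$ for kinds (A) and (C), and $R^0=R^{SUM,L}$ for kind (B).

\medskip\noindent\textbf{Step 1: a copy determines its ordered pair.}
For kinds (A) and (C), the $N-1$ unranked coalitions all contain $x$ and omit $y$. At most $N/2$ coalitions can have this property for two different ordered pairs, and $N-1>N/2$.

For kind (B), the only class that is not a singleton has $2N$ members and contains all idle coalitions. Two different unordered pairs have $N-1$ idle coalitions in common, and therefore $3N-1>2N$ between them. So $\{x,y\}$ is determined. The first active coalition then identifies $x$.

\medskip\noindent\textbf{Step 2: on an $(x,y)$-copy, $R^0$ puts $x$ strictly above $y$, and no third individual is between them or tied with either.}
For kind (B) every individual belongs to $2N$ ranked coalitions, so $R^0$ agrees with lex-cel. Every individual also belongs to exactly $N$ idle coalitions. Hence, for kinds (A) and (B), deleting the idle coalitions does not change the lex-cel order. In all cases we may thus assume that the first $N/2+2$ classes are singletons: one $x$-coalition, and then $N/2+1$ $y$-coalitions.

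On these classes the vectors of $x$ and $y$ are $(1,0,\dots,0)$ and $(0,1,\dots,1)$. So $x$ is strictly above $y$. The two vectors are consecutive in the lexicographic order of $0$--$1$ vectors. A third individual $z$ weakly between $x$ and $y$ would therefore belong to all or to none of these $N/2+1$ $y$-coalitions. This is impossible, since exactly $N/2$ of the $y$-coalitions contain $z$ and exactly $N/2$ do not.

\medskip\noindent\textbf{Step 3: the solution.}
Let $R$ agree with $R^0$, except that $x$ and $y$ exchange places on each $(x,y)$-copy. By Step~1, $R$ is well defined, and it is transitive. By Step~2, its verdict on $\{x,y\}$ differs from that of $R^0$ exactly on the $(x,y)$-copies and the $(y,x)$-copies. Hence $R$ satisfies NT and WCA. Copies have more than two classes, so WUVIP is inherited from $R^L$ for kinds (A) and (C).

\medskip\noindent\textbf{Step 4: the violations.}
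Fix a pair and an instance. Since $R^0$ satisfies CON, we may assume, after naming the pair suitably, that a member of the instance is an $(x,y)$-copy.

Suppose that a summand is such a copy. Then the kind is (A) or (C), and the other summand consists of $x$-coalitions and is too small to be a copy. Their verdicts are $-1$ and $1$, so there is no violation.

Suppose that the sum is such a copy. Its verdict is $-1$, and both summands keep their verdicts under $R^0$. If one summand is entirely idle, these verdicts are $0$ and $1$, and the instance is violated.

Otherwise both summands contain active coalitions, and we claim that their verdicts are opposite. Let $\rk_1$ be the summand containing the first $x$-coalition of the sum. For kinds (A) and (C), $v(\rk_1)=1$, and all active coalitions of $\rk_2$ are $y$-coalitions, so $v(\rk_2)=-1$.

For kind (B), consider the number of $x$-coalitions minus the number of $y$-coalitions in each summand. These two differences add up to zero. If they are nonzero, the claim follows. If they are zero, lex-cel decides. Then $v(\rk_1)=1$. The summand $\rk_2$ contains a $y$-coalition, and its $y$-coalitions precede its $x$-coalitions, so $v(\rk_2)=-1$.
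\end{proof}

\section{Main results}\label{sec:main}

We begin with solutions that need not be neutral.

\begin{theorem}\label{thm:all}
Each of the following holds.
\begin{enumerate}
\item For every instance, some transitive SRS violates that instance and its swap, and no other.
\item Let $2\leq d\leq2^n-1$. The least number of operators that certify CON up to size $d$ is exactly $(\Delta_d+1)/2$. This holds for all SRSs and for transitive SRSs, and whether the operators are arbitrary, anonymous or positional.
\item A family of anonymous operators that certifies CON for transitive SRSs satisfying WCA has more than $\Delta_{2^n-1}/6$ members.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Proof of 1.} Let $(\rk_1,\rk_2,\rk)$ be the instance and $\D_i=\D(\rk_i)$. Give weight $1-|\D_1|$ to one coalition of $\D_1$ and weight $1$ to the others. Do the same on $\D_2$, with all weights multiplied by $\sqrt2$. Give weight $1$ to all remaining coalitions. The only subsets of $\D_1\cup\D_2$ of weight zero are $\emptyset$, $\D_1$, $\D_2$ and $\D_1\cup\D_2$. Apply Lemma~\ref{lem:weight} with $E=\{\rk\}$.

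\medskip\noindent\textbf{Proof of 2.} By 1, a certifying family must cover every instance of size at most $d$. Two disjoint linear rankings of sizes $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$ have $\Delta_d$ sums, and each operator covers at most two of them. As $\Delta_d$ is odd, this gives the lower bound.

If $l+m\leq d$, then $(l-i)(m-i)\leq(\lfloor d/2\rfloor-i)(\lceil d/2\rceil-i)$ for $0\leq i<\min\{l,m\}$. Comparing terms in \eqref{eq:del} gives $\Delta(l,m)\leq\Delta_d$. By Remark~\ref{rem:count}, $(\Delta_d+1)/2$ positional operators can cover all patterns of all these shapes.

\medskip\noindent\textbf{Proof of 3.} Let $w(S)$ be
\[
N-1,\qquad -N,\qquad -(N-1)\sqrt2,\qquad N\sqrt2
\]
when $S\cap\{x,y\}$ is $\{x\}$, $\emptyset$, $\{y\}$, $\{x,y\}$, respectively. Let $\D_1$ consist of the $2N-1$ coalitions that omit $y$. Let $\D_2$ consist of the $y$-coalitions and $N-1$ of the coalitions containing both individuals. The one remaining coalition has positive weight. Since $N$ and $N-1$ are coprime, the only subsets of $\D_1\cup\D_2$ of weight zero are again $\emptyset$, $\D_1$, $\D_2$ and their union.

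Put $a=2N-1$ and take any pattern of shape $(a,a)$. Let $\rk$ be the sum, with this pattern, of linear rankings of $\D_1$ and $\D_2$. Let $E$ be the set of images of $\rk$ under $\{x,y\}$-invariant permutations. The SRS of Lemma~\ref{lem:weight} satisfies WCA and fails CON. Up to swapping, all its violations have linear summands and the chosen pattern.

An anonymous operator uses a single pattern on linear summands of shape $(a,a)$. So at least $(\Delta(a,a)+1)/2$ operators are needed. Finally, the Delannoy recurrence gives
\[
\Delta_{2^n-1}=\Delta(a,a)+\Delta(a-1,a)+\Delta(a-1,a+1)\leq3\Delta(a,a).\qedhere
\]
\end{proof}

We now turn to neutral solutions and introduce one new operator.

\begin{definition}
Let $q=\lceil\sqrt{3N}\rceil$. For $l\geq2$, let $p(l)=\min\{l,qj\}$, where $j\in[q]$ and $j\equiv l\pmod q$. The \emph{scanning sum} is the following positional operator. On shape $(l,1)$, it unites the one-class summand with class $p(l)$ of the other summand. On shape $(1,l)$, it inserts the one-class summand immediately below class $p(l)$. On all other shapes it concatenates.
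\end{definition}

\begin{theorem}\label{thm:threshold}
Each of the following holds.
\begin{enumerate}
\item Concatenation, the top-aligned sum and the scanning sum certify CON up to size $3N-2q$ for neutral SRSs.
\item Let $k$ operators certify CON up to size $3N$ for transitive SRSs satisfying NT, WCA and WUVIP. If they are positional, then $k>N/2$. If they are anonymous, then $k>N/72$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Proof of 1.} Let $R$ be neutral and consistent with the three operators. Fix $(x,y)$ and a ranking $\rk$ of size at most $3N-2q$ with a nonempty core. Let $\rk^-$ be obtained by deleting an idle coalition $S$. By Lemma~\ref{lem:pad}, it suffices to show that $v(\rk)=v(\rk^-)$.

Let $l$ be the length of $\rk^-$. If $S$ alone forms the top class of $\rk$, then CCON and NT give the claim. Otherwise, for some $t\in[l]$, the coalition $S$ either joins class $t$ of $\rk^-$ or forms its own class immediately below it. Since $t<3N\leq q^2$, the number $j=\lceil t/q\rceil$ lies in $[q]$. Put $u=qj-t$, so that $0\leq u<q$. Choose $u'$ with $0\leq u'<q$ and $l+u+u'\equiv j\pmod q$. Then
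\begin{equation}\label{eq:scan}
p(l+u+u')=qj=t+u.
\end{equation}

The transposition of $x$ and $y$ has $3N-1$ orbits on $\X$: the $2N-1$ idle coalitions and $N$ pairs of active ones. At least $2q-1$ orbits avoid $\D(\rk)$. Use $u$ of them as new top classes and $u'$ others as new bottom classes, in both $\rk$ and $\rk^-$. A one-class ranking of an orbit has verdict $0$, so by CCON neither verdict changes. By \eqref{eq:scan}, the enlarged $\rk$ is the scanning sum of the enlarged $\rk^-$ and $\{S\}$, in one of the two orders. Hence $v(\rk)=v(\rk^-)$.

\medskip\noindent\textbf{Proof of 2, positional operators.} Suppose that $k\leq N/2$. For $i\in[N+1]$, consider the pattern of shape $(N+1,1)$ that unites the one-class summand with class $i$. By Remark~\ref{rem:count}, one of these patterns is not covered. Let $\rk^*$ be of kind (A), with the idle coalitions in this class $i$.

Up to swapping, every violation of the SRS in Lemma~\ref{lem:switch} has the uncovered pattern. So this SRS is consistent with all $k$ operators. It nevertheless violates an instance of size $3N$, a contradiction.

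\medskip\noindent\textbf{Proof of 2, anonymous operators.} Suppose that $k\leq N/72$. Call a subset of $[3N]$ \emph{accessible} if it is the set of positions occupied by a summand in a covered instance whose sum is linear of size $3N$. The summands of such an instance are linear. Anonymity therefore leaves at most $2k$ accessible sets of each cardinality $j\geq1$.

Let $Q$ consist of the last $5N/2-2$ positions. Mark each position of $Q$ independently with probability $1/10$. Then mark one position in each accessible subset of $Q$ that was missed. The expected number of marks is at most
\[
\frac{5N/2-2}{10}+2k\sum_{j\geq1}\Bigl(\frac9{10}\Bigr)^j<\frac N4+18k\leq\frac N2 .
\]
So there is a set $Q'\subseteq Q$ of exactly $N/2-1$ positions that meets every accessible subset of $Q$.

Let $\rk^*$ be of kind (C), with its $N+1$ active coalitions in the first $N/2+2$ positions and in $Q'$. Every accessible set contains an active position. Hence no covered instance has a copy of $\rk^*$ as its sum and an entirely idle summand. Lemma~\ref{lem:switch} again gives a contradiction.
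\end{proof}

For the whole axiom, the number of positional operators is determined up to a factor of about two.

\begin{theorem}\label{thm:neutral}
The least number of positional operators that certify CON for neutral SRSs lies between $2^{n-2}$ and $2^{n-1}+1$. The same bounds hold for transitive SRSs satisfying NT and WCA.
\end{theorem}

\begin{proof}
\textbf{Lower bound.} Fewer than $N$ operators leave uncovered, for some $i\in[2N]$, the pattern of shape $(2N,1)$ that unites the one-class summand with class $i$. Apply Lemma~\ref{lem:switch} to a ranking of kind (B) with the idle coalitions in class $i$. Up to swapping, all violations of the resulting SRS have this pattern.

\medskip\noindent\textbf{Upper bound.} By Remark~\ref{rem:count}, there is a family $\F$ of $2N+1$ positional operators that covers
\begin{enumerate}
\item[(i)] the top-aligned pattern of every shape;
\item[(ii)] all $2l+1$ patterns of shape $(l,1)$, for $l\leq2N$;
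\item[(iii)] for $l>2N$, the patterns of shape $(l,1)$ in which the one-class summand forms its own class among the first $2N+1$ classes of the sum.
\end{enumerate}
Let $R$ be neutral and $\F$-consistent. It satisfies TCON by (i). Fix $(x,y)$ and a ranking with a nonempty core.

As long as the length exceeds $2N$, one of the first $2N+1$ classes is entirely idle, because there are only $2N$ active coalitions. By (ii) or (iii), deleting that class preserves the verdict. Once the length is at most $2N$, (ii) allows us to delete the remaining idle coalitions one at a time. So every ranking has the verdict of its core, and Lemma~\ref{lem:pad} gives CON.
\end{proof}

The lower bounds for neutral solutions cannot be extended to arbitrary operators. An operator that reads names can merge relabelled copies of a pair in different ways, and neutrality then transfers each requirement to all copies.

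\begin{theorem}\label{thm:one}
If $n\geq6$, a single sum operator certifies CON for neutral SRSs.
\end{theorem}

\begin{proof}
Call a pair of disjoint rankings \emph{special} if one of them has a single class $\Gamma$, and $\Gamma$ contains exactly one two-element coalition. The group generated by $\Sym(X)$ and the swap acts on special pairs and on instances. A neutral SRS that respects an instance respects its whole orbit.

We claim that the orbit of a special pair has at least as many members as the pair has sums. Write the pair as $(\rk_1,\Gamma)$ and let $l$ be the length of $\rk_1$, so that there are $2l+1$ sums. Let $G\leq\Sym(X)$ be the stabilizer of this ordered pair. It lies in the stabilizer $H$ of the two-element member of $\Gamma$.

The group $H$ has index $\binom n2$ and has $3(n-1)$ orbits on the subsets of $X$. Each of these splits into at most $[H:G]$ orbits of $G$. The $l$ classes of $\rk_1$ and $\{\emptyset\}$ are disjoint and $G$-invariant. Since $n\geq6$,
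\[
l+1\leq3(n-1)\,[H:G]\leq\binom n2[H:G]=[\Sym(X):G].
\]
If $l\geq2$, the swap changes the shape and doubles the orbit, which then has at least $2l+2$ members. If $l=1$, the orbit has at least $\binom n2\geq3$ members. This proves the claim.

In each orbit of special pairs choose a pair $P$, with sums $s_1,\dots,s_h$, and group elements $g_1,\dots,g_h$ such that the pairs $g_iP$ are distinct. Let the operator select $g_is_i$ at $g_iP$, where the swap acts trivially on sums. Let it select the top-aligned sum everywhere else. A neutral SRS consistent with this operator respects all instances whose summands form a special pair. It therefore also satisfies TCON.

Fix $(x,y)$, a ranking with a nonempty core, and an idle coalition $S$ in that ranking. If $|S|=2$, deleting $S$ preserves the verdict. Otherwise put $T=\{x,y\}$. Delete $T$ if it is present, add $T$ to the class of $S$, and then delete $S$ and $T$ together. Each step is an instance on a special pair with an idle summand, so the verdict is preserved. In both cases the core is unchanged and the number of idle coalitions has decreased. By induction every ranking has the verdict of its core, and Lemma~\ref{lem:pad} gives CON.
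\end{proof}

\subsection{Independence of the axioms}

Theorem~3 of \cite{SAM} characterizes lex-cel by NT, WCA, WUVIP, CCON, TCON and IAWS. The last axiom, \emph{independence of the addition of the worst sets}, says that appending a new worst class preserves strict verdicts. Proposition~8 of \cite{SAM} uses $R^{SUM,L}$ to show that IAWS is independent of the other five. That solution, however, fails WUVIP: on $\{\{x\}\}\succ\{\{y\},\{y,z\}\}$ it puts $y$ above $x$. Our construction supplies a valid example for $n\geq4$.

\begin{proposition}
Some transitive SRS satisfies NT, WCA, WUVIP, CCON, TCON and BCON, but neither IAWS nor CON.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:switch} to a ranking $\rk^*$ of kind (A) with the idle coalitions in the second class. The SRS fails CON. Every violation unites a one-class summand with the second of $N+1\geq5$ classes, which none of the three operators does. Without its last class, $\rk^*$ is too small to be a copy, so lex-cel gives it verdict $1$. Appending that class changes the verdict to $-1$, so IAWS fails.
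\end{proof}

\section{Concluding remarks}\label{sec:end}

The least number of operators that certify CON is summarized below, where $n\geq4$ and $N=2^{n-2}$.

\begin{center}
\begin{tabular}{lcc}
\toprule
Operators & All SRSs & Neutral SRSs\\
\midrule
Positional & $(\Delta_{2^n-1}+1)/2$ & between $N$ and $2N+1$\\
Anonymous & $(\Delta_{2^n-1}+1)/2$ & between $N/72$ and $2N+1$\\
Arbitrary & $(\Delta_{2^n-1}+1)/2$ & $1$, if $n\geq6$\\
\bottomrule
\end{tabular}
\end{center}

The threshold at three quarters has a simple explanation. A neutral solution ties $x$ and $y$ on each of the $3N-1$ orbits of their transposition. While enough orbits are unused, they can shift any class to a position that a fixed operator reaches. A ranking of $3N$ coalitions can meet every orbit, and our counterexamples do so.

We have not determined the exact value in Theorem~\ref{thm:neutral}, nor the behavior for sizes strictly between $3N-2q$ and $3N$. It is also open how many operators neutral solutions need if the operators may inspect the coalitions but must commute with renaming the individuals.

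\end{document}
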